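# Sharp Minimax Discrete Distribution Estimation in Kullback-Leibler Divergence with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $K$ outcomes is to be estimated from $n$ observations, with small Kullback-Leibler divergence except on an event of probability $\delta$. The minimax rate is known up to constant factors. We determine these constants for large $K$: the rate is $(1+o(1))\big(K/2+\ln(K)\ln(1/\delta)\big)/n$ whenever $n\gg K+\ln(1/\delta)$. For somewhat larger samples, we give a finite-sample formula that is exact up to an additive $O\big((\sqrt K+\ln(1/\delta))/n\big)$. Its second-order term has a phase transition at $\ln(1/\delta)\approx K/(4\ln^2K)$, where it starts to exceed the value predicted by $\chi^2$ asymptotics. Explicit smoothing rules attain these bounds. Finally, we show that as $K\to\infty$, uniformly over all $n\ge1$ and $\delta\le1/2$, the rate is equivalent to $\delta^{1/n}R+(1-\delta^{1/n})\ln K$, where $R$ is the minimax risk in expectation.

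## 1. Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown probability mass function $p^*$ on $[K]=\{1,\dots,K\}$. The error of an estimator $\hat p$ is measured by $\mathrm{KL}(p^*\|\hat p)=\sum_ip^*(i)\ln\big(p^*(i)/\hat p(i)\big)$. We study the minimax rate at error probability $\delta$,
$$
r^*_{n,K}(\delta)=\inf_{\hat p}\,\inf\Big\{r:\ \sup_{p^*}\mathbb P_{p^*}\big(\mathrm{KL}(p^*\|\hat p)>r\big)\le\delta\Big\}.
$$
Its counterpart in expectation is $R_{n,K}=\inf_{\hat p}\sup_{p^*}\mathbb E_{p^*}\mathrm{KL}(p^*\|\hat p)$. Throughout, $L=\ln(1/\delta)$.

Classical asymptotics provide a benchmark. For fixed $p^*$ with full support, $n$ times the error of the maximum likelihood estimator converges in law to $\frac12\chi^2_{K-1}$. The $(1-\delta)$-quantile of this limit is at most $K/2+\sqrt{KL}+L$ (Laurent and Massart, 2000). In expectation, the leading term is attainable uniformly in $p^*$: Braess and Sauer (2004) prove that $nR_{n,K}\to(K-1)/2$ for fixed $K$.

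With high probability, uniformity has a price. Van der Hoeven, Olkhovskaia and van Erven (2026) show that, for large enough $n$ and up to constant factors, $nr^*_{n,K}(\delta)$ lies between $K+L\ln K$ and $K\ln\ln K+L\ln K$. Mourtada (2026) independently obtains the exact order,
$$
r^*_{n,K}(\delta)\asymp\frac{K+L\ln K}{n}\qquad\text{for } n\gtrsim K+L. \tag{1}
$$
His upper bound has constant $110000$, at error probability $4\delta$, and his lower bound has constant $1/5000$. To our knowledge, (1) is the best previous result. It leaves open the true constants, the point at which the $\chi^2$ benchmark becomes unattainable, and the sharp rate for small samples.

**Main Results.** Put $\ell=\max\{1,\ln\min\{K,L\}\}$ and
$$
\Delta=\begin{cases}\sqrt{KL}&\text{if } L\le K/(4\ell^2),\\[2pt] L\ell+K/(4\ell)&\text{otherwise.}\end{cases} \tag{2}
$$
We prove that, for an absolute constant $C$ and all $K\ge2$, $\delta\le1/2$ and $n\ge K^{3/2}+L\ln K$,
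$$
\Big|\,n\,r^*_{n,K}(\delta)-\frac K2-\Delta\,\Big|\le C\big(\sqrt K+L\big). \tag{3}
$$
The upper bound in (3) holds for every $n\ge1$.

Since $\Delta\ge\max\{\sqrt{KL},L\ell\}$, the remainder is $o(\Delta)$ whenever $K$ and $L$ both tend to infinity. So (3) gives the first two terms of the rate with exact constants. It matches the $\chi^2$ benchmark up to $L=K/(4\ell^2)$. At $L=xK/(4\ell^2)$ with $x>1$, its second term exceeds $\sqrt{KL}$ by the factor $(x+1)/(2\sqrt x)$.

A first-order statement needs fewer observations. If $K\to\infty$ and $n/(K+L)\to\infty$, then
$$
r^*_{n,K}(\delta)=(1+o(1))\,\frac{K/2+\ln(K)\ln(1/\delta)}{n}. \tag{4}
$$

Finally, we remove all conditions on the sample size. As $K\to\infty$, uniformly in $n\ge1$ and $\delta\le1/2$,
$$
r^*_{n,K}(\delta)=(1+o(1))\Big(\delta^{1/n}R_{n,K}+\big(1-\delta^{1/n}\big)\ln K\Big). \tag{5}
$$
Here $1-\delta^{1/n}$ is the largest mass that the sample misses with probability $\delta$. That mass is charged $\ln K$, the minimax error without data, and the remaining mass is charged the risk in expectation.

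**Closest Work.** Van der Hoeven et al. (2026) and Mourtada (2026) prove their lower bounds by placing mass on one unobserved outcome. We use their construction, and show that its cost adds to the cost of estimating the other outcomes.

For $L>K$ we use Mourtada's estimator. For $L\le K$ we use a perturbation of the rule of Braess and Sauer (2004). Mourtada points out that the error has tails too heavy for a direct Chernoff bound. We truncate and pass to Poisson counts, as Canonne, Sun and Suresh (2023) do. Their comparison with Poisson counts loses a factor of order $\sqrt n$ in probability, whereas ours loses a constant.

**Further Related Work.** Braess, Forster, Sauer and Simon (2002) and Paninski (2004) use Dirichlet priors for lower bounds in expectation. Paninski's bounds on $R_{n,K}$ are asymptotically tight as $n/K$ tends to $0$ or $\infty$. Shang (2026) finds the expected error of add-constant estimators for each $p^*$, up to constants. Compton et al. (2026) obtain high-probability rates for aggregation of general densities. The competition between many small deviations and one large one, which produces (2), is familiar for sums of heavy-tailed variables (Nagaev, 1969).

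**Outline.** Sections 2 and 3 contain the upper and lower bounds behind (3) and (4). Section 4 establishes (5), and Section 5 concludes. Proofs omitted from the main text are in the appendices.

**Notation.** Unless stated otherwise, $K\ge2$, $n\ge1$ and $\delta\in(0,1/2]$, so that $L\ge\ln2$. The letter $C$ denotes positive constants that may change between occurrences. They are absolute unless a dependence is indicated. We write $n_i$ for the count of outcome $i$, $\lambda_i=np^*(i)$ for its mean, and $P_\lambda$ for the Poisson mass function with mean $\lambda$.

Elementary calculus gives
$$
\Delta=\min_{u\ge\ell}\Big(Lu+\frac K{4u}\Big)=\max_{0\le t\le L}\Big(\sqrt{Kt}+(L-t)\ell\Big), \tag{6}
$$
with optimizers $u_*=\max\{\ell,\frac12\sqrt{K/L}\}$ and $t_*=\min\{L,K/(4\ell^2)\}$. Note that $\ell\le u_*\le\sqrt K$.

Let $D(x,y)=x\ln(x/y)-x+y\ge0$, with the usual conventions at zero. For nonnegative vectors $x,y$ with positive sums $|x|,|y|$,
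$$
\sum_iD(x_i,y_i)=|x|\,\mathrm{KL}\Big(\frac x{|x|}\Big\|\frac y{|y|}\Big)+D(|x|,|y|). \tag{7}
$$

## 2. Upper Bounds

A *rule* is a function $a:\{0,1,\dots\}\to(0,\infty)$. It defines the estimator $p^a(i)=a(n_i)/\sum_ja(n_j)$, and (7) gives
$$
n\,\mathrm{KL}(p^*\|p^a)\le\sum_{i=1}^KD\big(\lambda_i,a(n_i)\big). \tag{8}
$$
We call a rule *regular* if $\sup_k|a(k)-k|<\infty$, which implies $\inf_ka(k)>0$. Let $\mu_a(\lambda)$ and $v_a(\lambda)$ be the mean and variance of $D(\lambda,a(N))$ for $N\sim P_\lambda$. Our main rule is
$$
a^\circ(0)=0.49,\qquad a^\circ(1)=2,\qquad a^\circ(k)=k+\tfrac23\quad\text{for } k\ge2.
$$

**Theorem 1.** *Let $a=a^\circ$ if $L\le K$, and let $a(k)=k+L/K$ otherwise. For every $n\ge1$ and every $p^*$, with probability at least $1-\delta$,*
$$
n\,\mathrm{KL}(p^*\|p^a)\le\frac K2+\Delta+C\big(\sqrt K+L\big).
$$

In particular, one estimator serves all $\delta\in[e^{-K},1/2]$. The choice of $a^\circ$ is explained by the following lemma.

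**Lemma 2.** *For all $\lambda\ge0$,*
$$
\mu_{a^\circ}(\lambda)\le\frac12-\frac1{200(1+\lambda)},\qquad v_{a^\circ}(\lambda)\le\frac12+\frac C{\sqrt{1+\lambda}}.
$$

The gap in the mean will absorb any excess variance of rare outcomes. The Braess–Sauer rule has $a(0)=1/2$, and therefore has no gap at $\lambda=0$.

To handle deviations, let $A,\gamma\ge1$. We say that a function $Y$ is *$(A,\gamma)$-controlled at $\lambda$* if, for all integers $k\ge0$,
$$
0\le Y(k)\le z^2\ln(1+z^2/\gamma)+A(1+z^2),\qquad\text{where } z=|\sqrt k-\sqrt\lambda|.
$$
The coefficient $1$ on the logarithmic term is what produces the sharp constant.

**Lemma 3.** *The following hold for every $\lambda\ge0$.*

1. *If $a$ is regular, then $k\mapsto D(\lambda,a(k))$ is $(A,1)$-controlled at $\lambda$, with $A$ depending only on $a$.*
2. *If $\gamma\ge1$, then $k\mapsto\big(D(\lambda,k+\gamma)-4\gamma\big)_+$ is $(4,\gamma)$-controlled at $\lambda$.*
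3. *If $Y$ is $(A,\gamma)$-controlled at $\lambda$ and $N\sim P_\lambda$, then $\mathbb E\,Y(N)^j\le C_{A,j}$ for all $j\ge1$.*

**Lemma 4.** *For $i\in[K]$, let $Y_i$ be $(A,\gamma)$-controlled at $\lambda_i$, with mean $\mu_i$ and variance $v_i$ under $P_{\lambda_i}$. Let $B=\ln(4K/\delta)$ and $u\ge\ln(1+B/\gamma)+A+1$. Then, with probability at least $1-\delta$,*
$$
\sum_{i=1}^KY_i(n_i)\le\sum_{i=1}^K\Big(\mu_i+\frac{v_i}{2u}\Big)+\frac{C_AK}{u^2}+u(L+C_A).
$$

Lemmas 2–4 are proved in Appendix B.

### 2.1. Proof of Theorem 1

Suppose first that $L\le K$. Let $A$ be the constant of Lemma 3 for $a^\circ$, and set
$$
u=u_*+A+3+\frac{\ln K}L.
$$
Since $1+B\le5L+\ln K$, we have
$$
\ln(1+B)\le\ln L+2+\frac{\ln K}L. \tag{9}
$$
As $\ln L\le\ell\le u_*$, Lemma 4 applies with this $u$ and $\gamma=1$. By Lemma 2 and the AM-GM inequality,
$$
\mu_i+\frac{v_i}{2u}\le\frac12+\frac1{4u}-\frac1{200(1+\lambda_i)}+\frac C{u\sqrt{1+\lambda_i}}\le\frac12+\frac1{4u}+\frac C{u^2}.
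$$
Together with (8), this shows that with probability at least $1-\delta$,
$$
n\,\mathrm{KL}(p^*\|p^a)\le\frac K2+\frac K{4u_*}+\frac{CK}{u_*^2}+u(L+C).
$$
Now $K/u_*^2\le4L$ and $u(L+C)\le u_*L+C(\sqrt K+L)$. The claim follows from (6).

Suppose next that $L>K$, and let $\gamma=L/K$. Then $B/\gamma\le K+\ln(4K)\le3K$. Apply Lemma 4 to the functions in part 2 of Lemma 3, with $u=\ln(4K)+5$. Their means and variances are bounded by part 3. Hence, with probability at least $1-\delta$,
$$
n\,\mathrm{KL}(p^*\|p^a)\le4\gamma K+CK+u(L+C)\le L\ln K+CL.
$$
In this case $\Delta\ge L\ell\ge L\ln K$, which finishes the proof. ∎

## 3. Lower Bounds

**Theorem 5.** *For every $n\ge1$,*
$$
n\,r^*_{n,K}(\delta)\ge\Big(1-C\,\frac{K+L}n\Big)\Big(\frac K2+\Delta\Big)-C\big(\sqrt K+L\big).
$$

Combining this with Theorem 1 gives (3) and (4). The arithmetic is in Appendix C.

**Corollary 6.** *If $n\ge K^{3/2}+L\ln K$, then (3) holds. For $K\ge16$ and all $n$,*
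$$
\Big|\frac{n\,r^*_{n,K}(\delta)}{K/2+L\ln K}-1\Big|\le C\Big(\frac{\ln\ln K}{\ln K}+\frac{K+L}n\Big).
$$
*Consequently, as $K\to\infty$ and $\varepsilon\to0$, the least $n$ with $r^*_{n,K}(\delta)\le\varepsilon$ is $(1+o(1))(K/2+L\ln K)/\varepsilon$, uniformly in $\delta\le1/2$.*

The proof of Theorem 5 follows the maximum in (6). An event of probability about $e^{-(L-t)}$ hides one outcome (Section 3.1). An event of probability about $e^{-t}$ inflates the error on the others (Section 3.2).

### 3.1. Minimax Lower Bound, Part I: $(L-t)\ell/n$

**Lemma 7.** *Let $1\le m<K$ be an integer, $\omega\in[0,1)$ and $\delta'\in(0,1)$. If $\delta\le\frac34(1-\omega)^n\delta'$, then*
$$
r^*_{n,K}(\delta)\ge(1-\omega)\,r^*_{n,K-m}(\delta')+\omega\ln(m/4).
$$

*Proof.* Fix an estimator $\hat p$. Let $q'$ and $q''$ be its conditional distributions on $[K-m]$ and on the last $m$ outcomes, chosen arbitrarily when the block has mass zero. On samples from $[K-m]$, the map $q'$ is an estimator for the smaller problem. So for any $s<r^*_{n,K-m}(\delta')$ there is a $p'$ on $[K-m]$ with $\mathbb P_{p'}(\mathrm{KL}(p'\|q')>s)>\delta'$.

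For every sample, at least $3m/4$ of the last $m$ outcomes satisfy $q''(j)\le4/m$. By averaging, some fixed $j>K-m$ has
$$
\mathbb P_{p'}\big(\mathrm{KL}(p'\|q')>s,\ q''(j)\le4/m\big)>\tfrac34\delta'.
$$
Let $p^*=(1-\omega)p'+\omega e_j$, where $e_j$ is the point mass at $j$. The probability of each sample from $[K-m]$ under $p^*$ is $(1-\omega)^n$ times its probability under $p'$. Hence the displayed event has $p^*$-probability greater than $\delta$. On this event, the chain rule gives
$$
\mathrm{KL}(p^*\|\hat p)\ge(1-\omega)\mathrm{KL}(p'\|q')+\omega\ln\frac1{q''(j)}>(1-\omega)s+\omega\ln\frac m4.\qquad∎
$$

### 3.2. Minimax Lower Bound, Part II: $(K/2+\sqrt{Kt})/n$

**Theorem 8.** *For all $\beta\in(0,1)$, $K\ge1$, $n\ge1$ and $t\in[0,K]$,*
$$
n\,r^*_{n,K}(\beta e^{-t})\ge\frac K2+\sqrt{Kt}-C_\beta\Big(\sqrt K+\frac{K^2}n\Big).
$$

The main step is to bound the posterior probability of a large error from below, whatever the estimate. The following lemma does this and is proved in Appendix C.

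**Lemma 9.** *Let $p\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$, $\alpha_0=\sum_i\alpha_i$ and $H=\sum_i1/\alpha_i$. Fix a mass function $q$ and $\eta\in(0,1/2)$.*

1. *If all $\alpha_i\ge1$, then with probability at least $1-\eta$,*
$$\alpha_0\mathrm{KL}(p\|q)\ge K/2-C_\eta(\sqrt K+H).$$
2. *If all $\alpha_i\ge3$ and $t\in[0,K]$, then with probability at least $(1-2\eta)e^{-t}$,*
$$\alpha_0\mathrm{KL}(p\|q)\ge K/2+\sqrt{Kt}-C_\eta(\sqrt K+H).$$

*Proof of Theorem 8.* The case $K=1$ is trivial. Otherwise, draw $p^*$ from $\mathrm{Dirichlet}(3,\dots,3)$. The posterior has parameters $\alpha_i=n_i+3$. Since $\mathbb E[1/(n_i+1)\mid p^*]\le1/(np^*(i))$ and $\mathbb E[1/p^*(i)]=(3K-1)/2$, we have $\mathbb EH\le3K^2/(2n)$.

Choose $\eta\in(0,1/2)$ with $(1-\eta)(1-2\eta)>\beta$. Apply Markov's inequality to $H$, and apply part 2 of Lemma 9 conditionally on the sample. For every estimator, the event
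$$
(n+3K)\,\mathrm{KL}(p^*\|\hat p)\ge\frac K2+\sqrt{Kt}-C_\beta\Big(\sqrt K+\frac{K^2}n\Big)
$$
then has probability greater than $\beta e^{-t}$ under the prior. The same must hold for some fixed $p^*$. The right side is at most $3K/2$, so replacing $n+3K$ by $n$ costs at most $9K^2/(2n)$. ∎

### 3.3. Proof of Theorem 5

Set
$$
m=\Big\lceil\frac{\min\{K,L\}}2\Big\rceil,\qquad t=\min\Big\{L-\ln2,\frac K{4\ell^2}\Big\},\qquad s=L-\ln2-t,\qquad\omega=\frac s{n+s}.
$$
Then $(1-\omega)^n\ge e^{-s}$, so Lemma 7 applies with $\delta'=\frac23e^{-t}$. Since $n\omega=(1-\omega)s$, it gives
$$
n\,r^*_{n,K}(\delta)\ge(1-\omega)\Big[n\,r^*_{n,K-m}\big(\tfrac23e^{-t}\big)+s\ln\frac m4\Big].
$$
Theorem 8 applies to the first term because $t\le K/4\le K-m$. We also have
$$
m\le2L,\qquad\sqrt{(K-m)t}\ge\sqrt{Kt}-m,\qquad\ln(m/4)\ge\ell-3.
$$
The bracket is therefore at least
$$
\frac K2+\sqrt{Kt}+s\ell-C\Big(\sqrt K+L+\frac{K^2}n\Big).
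$$
Because $t_*-\ln2\le t\le t_*$, equation (6) gives $\sqrt{Kt}+s\ell\ge\Delta-\sqrt K-\ell\ge\Delta-2\sqrt K$. To conclude, use $\omega\le L/n$ and $K^2/n\le(2K/n)(K/2+\Delta)$. ∎

## 4. Arbitrary Sample Sizes

**Theorem 10.**
$$
\lim_{K\to\infty}\ \sup_{n\ge1,\ 0<\delta\le1/2}\ \Big|\frac{r^*_{n,K}(\delta)}{\delta^{1/n}R_{n,K}+(1-\delta^{1/n})\ln K}-1\Big|=0.
$$

Write $\omega=1-\delta^{1/n}$ and $d=\min\{n,K\}$. By passing to subsequences, it suffices to treat sequences $(K,n,\delta)$ along which $K\to\infty$, $n/K\to c\in[0,\infty]$, and $\omega$ converges. We fix such a sequence.

For $0<c<\infty$ we use the minimax Bayes method, as developed for Gaussian sequences by Donoho and Johnstone (1994). Let $\Pi_c$ be the set of probability measures on $[0,\infty)$ with mean at most $c$, and define
$$
\phi(c)=\inf_{a\text{ regular}}\ \sup_{\pi\in\Pi_c}\int\mu_a\,\mathrm d\pi,\qquad
\bar R=\begin{cases}\ln(K/n)&\text{if } c=0,\\ \phi(c)/c&\text{if } 0<c<\infty,\\ K/(2n)&\text{if } c=\infty.\end{cases}
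$$
Lemma 3 shows that $\phi(c)$ is finite. It is positive because the uniform prior on $\{0,c\}$ gives $2\int\mu_a\,\mathrm d\pi\ge a(0)+e^{-c}D(c,a(0))$, which is bounded away from zero.

We need two lemmas, both proved in Appendix D.

**Lemma 11.** *Along the sequence, the following hold.*

1. *For each fixed $\beta\in(0,1)$, we have $r^*_{n,K}(\beta)\ge(1-o(1))\bar R$.*
2. *For each $\eta>0$, there are estimators not depending on $\delta$ such that, for all large $K$, all $p^*$ and all $\delta\le1/2$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p^*\|\hat p)\le(1+\eta)\bar R+\frac{L\ln L+C_{\eta,c}L}n.$$

**Lemma 12.** *Let $\tilde p(i)=n_i/(2n)+1/(2K)$ and $M\ge1$. With probability at least $1-\delta$,*
$$
\mathrm{KL}(p^*\|\tilde p)\le\ln\frac{2MK}d+\Big(\omega+\frac{1+\ln(2M)}M\Big)\ln d.
$$

### 4.1. Proof of Theorem 10

Markov's inequality gives $R_{n,K}\ge\beta r^*_{n,K}(\beta)$ for every $\beta<1$. Integrating part 2 of Lemma 11 over $\delta$ gives $R_{n,K}\le(1+\eta)\bar R+C_{\eta,c}/n$. Since $n\bar R\to\infty$, these bounds and part 1 imply $R_{n,K}\sim\bar R$.

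Next, uniformly in $w\in[0,1]$,
$$
(1-w)\bar R+w\ln K\sim\bar R+w\ln d. \tag{10}
$$
For $c=0$ the two sides are eventually equal. For $c>0$ they differ by $O(w)$, while $\ln d\to\infty$. It therefore remains to show that $r^*_{n,K}(\delta)\sim F$, where $F=\bar R+\omega\ln d$. Observe that $F\ge\omega(\bar R+\ln d)=\omega(\ln K+O(1))$.

*Upper bound.* Suppose that $\omega\to0$. Then $L/n\sim\omega$, and eventually $L\le n$. Use part 2 of Lemma 11 when $L\le K$, and Theorem 1 when $L>K$. In both cases,
$$
r^*_{n,K}(\delta)\le(1+\eta)\bar R+\frac Ln(\ln d+C_{\eta,c})\le(1+\eta+o(1))F,
$$
and $\eta>0$ is arbitrary. If instead $\omega$ has a positive limit, Lemma 12 with $M=\ln K$ gives $r^*_{n,K}(\delta)\le F+O(\ln\ln K)=(1+o(1))F$.

*Lower bound.* Apply Lemma 7 with $m=\lceil K/\ln K\rceil$, $\delta'=2/3$ and hidden mass $\omega'=1-(2\delta)^{1/n}$. Since $K-m\sim K$ and $\ln(m/4)\sim\ln K$, part 1 of Lemma 11 and (10) give
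$$
r^*_{n,K}(\delta)\ge(1-o(1))(\bar R+\omega'\ln d).
$$
Finally, $0\le\omega-\omega'\le1-2^{-1/n}\le1/n$, and $(\ln d)/n=o(\bar R)$ in all three cases. ∎

## 5. Conclusion

We have determined the high-probability minimax rate for large alphabets to first order at every sample size. For $n\ge K^{3/2}+L\ln K$ and $\delta\to0$, we have also determined it to second order.

The constant in the remainder of (3) has not been computed, and Theorem 10 comes without a rate of convergence. For bounded $K$, the remainder has the same order as the rate, so our results recover only (1). For fixed $\delta$, it has the same order as the second term. The sharp constants in these two cases are not addressed here.

## Appendix A. Auxiliary Results

We use the following standard bounds on the digamma function $\psi$, valid for $x>0$ (see Alzer, 1997):
$$
0\le\psi(x)-\ln x+\frac1{2x}+\frac1{12x^2}\le\frac1{120x^4},\qquad\psi'(x)\le\frac1x+\frac1{2x^2}+\frac1{6x^3}. \tag{11}
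$$

The next lemma is a pointwise form of the comparison between KL divergence and Hellinger distance in Lemma 4 of Yang and Barron (1998).

**Lemma 13.** *For $x\ge0$ and $y>0$,*
$$
(\sqrt x-\sqrt y)^2\le D(x,y)\le\big(2+\ln\max\{1,x/y\}\big)(\sqrt x-\sqrt y)^2.
$$

*Proof.* By homogeneity and continuity, take $y=1$ and $x=t^2$ with $t>0$. Then $D=2t^2\ln t-t^2+1$. The lower bound follows from $\ln t\ge1-1/t$.

For $t\le1$, the inequality $\ln t\le2(t-1)/(t+1)$ gives $D\le(1-t)^2(1+3t)/(1+t)\le2(1-t)^2$. For $t\ge1$, the claim is equivalent to $2(2t-1)\ln t\le(t-1)(3t-1)$. This follows from $\ln t\le(t^2-1)/(2t)$ and $(2t-1)(t+1)\le t(3t-1)$. ∎

**Lemma 14.** *Let $z=|\sqrt k-\sqrt\lambda|$ and $h_\lambda(k)=e^{-z}/\sqrt{1+k}$. For all $\lambda\ge0$ and integers $j,k\ge0$,*
$$
P_\lambda(k)\le\frac{e^{-z^2}}{\sqrt{1+k}}\le2h_\lambda(k),\qquad\sqrt\lambda\,h_\lambda(k)\le1,\qquad\sum_{k\ge0}(1+z)^jh_\lambda(k)\le C_j.
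$$

*Proof.* Stirling's bound gives $k!\ge\sqrt{1+k}\,(k/e)^k$, so $P_\lambda(k)\le e^{-D(k,\lambda)}/\sqrt{1+k}$. Lemma 13 and $z-z^2\le1/4$ yield the first claim. The second follows from $\sqrt\lambda\le\sqrt k+z\le e^z\sqrt{1+k}$.

For the third, let $x\ge0$. The sum of $(1+k)^{-1/2}$ over all $k$ with $\sqrt k\in[x,x+1]$ is at most $(2x+2)/\sqrt{1+x^2}\le3$. Each set $\{k:m\le z<m+1\}$ is covered by two such ranges. The series is therefore at most $6\sum_{m\ge0}(2+m)^je^{-m}$. ∎

The next lemma compares multinomial and Poisson counts. Its proof splits off a mixture component, a device familiar from local limit theorems.

**Lemma 15.** *Suppose that $f_i\ge1$ and $P_{\lambda_i}(k)f_i(k)\le Ah_{\lambda_i}(k)$ for all $i$ and $k$. Let $M_i=\sum_kP_{\lambda_i}(k)f_i(k)$. Then*
$$
\mathbb E\prod_{i=1}^Kf_i(n_i)\le C_A\prod_{i=1}^KM_i.
$$

*Proof.* Let $T_1,\dots,T_K$ be independent, with mass functions $Q_i=P_{\lambda_i}f_i/M_i$. Multinomial counts are distributed as independent Poisson counts conditioned on their sum, so
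$$
\mathbb E\prod_if_i(n_i)=\frac{\mathbb P(\sum_iT_i=n)}{P_n(n)}\prod_iM_i.
$$
As $P_n(n)\ge1/(e\sqrt n)$, it suffices to show that $\mathbb P(\sum_iT_i=n)\le C_A/\sqrt n$.

By Lemma 14, $1\le M_i\le1/\kappa$ for some $\kappa\in(0,1/2]$ depending only on $A$. Hence $Q_i\ge\kappa P_{\lambda_i}$. Order the outcomes so that $\lambda_1$ is largest. For $i\ge2$, we can generate $T_i$ by first drawing an independent $\xi_i\sim\mathrm{Bernoulli}(\kappa)$, and then using $P_{\lambda_i}$ if $\xi_i=1$ and the residual distribution otherwise. Put $V=\lambda_1+\sum_{i\ge2}\xi_i\lambda_i$.

Given $\xi$, the sum $\sum_iT_i$ has among its independent summands both $T_1$ and a Poisson variable of mean $V-\lambda_1$. By Lemma 14, their largest atoms are at most $A/\sqrt{\lambda_1}$ and $2/\sqrt{V-\lambda_1}$. Convolution does not increase the largest atom, so $\mathbb P(\sum_iT_i=n\mid\xi)\le C_A/\sqrt V$.

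We have $\mathbb EV\ge\kappa n$ and $\operatorname{Var}V\le\kappa\lambda_1n$. Chebyshev's inequality gives $\mathbb P(V<\kappa n/2)\le4\lambda_1/(\kappa n)$. Since $V\ge\lambda_1$ and $\lambda_1\le n$,
$$
\mathbb E\,V^{-1/2}\le\sqrt{\frac2{\kappa n}}+\frac{4\sqrt{\lambda_1}}{\kappa n}\le\frac{C_A}{\sqrt n}.\qquad∎
$$

## Appendix B. Additional Proofs for Section 2

**Proof of Lemma 3.** Write $w=|\sqrt{a(k)}-\sqrt\lambda|$. Then $w\le z+\sqrt{|a(k)-k|}$ and $\sqrt{\lambda/a(k)}\le1+w/\sqrt{a(k)}$.

For part 1, these bounds give $w\le z+C_a$ and $\lambda/a(k)\le C_a(1+z^2)$. By Lemma 13,
$$
D(\lambda,a(k))\le\big(C_a+\ln(1+z^2)\big)(z+C_a)^2.
$$
The claim follows because $(1+z)\ln(1+z^2)\le C(1+z^2)$.

For part 2, take $a(k)=k+\gamma$. If $a(k)\le\lambda$, then $w\le z$ and $\lambda/a(k)\le2(1+z^2/\gamma)$, so $D(\lambda,a(k))\le z^2\ln(1+z^2/\gamma)+3z^2$. Otherwise $D(\lambda,a(k))\le2w^2\le4z^2+4\gamma$.

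Part 3 follows from Lemma 14, since $Y\le C_A(1+z)^3$. ∎

**Proof of Lemma 2.** Write $a=a^\circ$. The case $\lambda=0$ is immediate, so let $\lambda>0$ and $N\sim P_\lambda$.

*The mean.* Let $E_1(\lambda)=\int_\lambda^\infty s^{-1}e^{-s}\,\mathrm ds$. We use the classical identity
$$
\mathbb E\,\psi(N+1)=\ln\lambda+E_1(\lambda).
$$
It holds because both sides have derivative $(1-e^{-\lambda})/\lambda$ and tend to $\psi(1)$ as $\lambda\to0$. Substitute it into
$$
\mu_a(\lambda)=\lambda\ln\lambda-\lambda+\mathbb Ea(N)-\lambda\,\mathbb E\ln a(N),
$$
and use $\lambda\,\mathbb Eg(N+1)=\mathbb E[Ng(N)]$. This gives
$$
\tfrac12-\mu_a(\lambda)=\lambda E_1(\lambda)+\mathbb E\,d_N,
$$
where $d_0=\frac12-a(0)=0.01$ and, for $k\ge1$,
$$
d_k=\tfrac12+k-a(k)+k\big(\ln a(k-1)-\psi(k)\big).
$$
With Euler's constant $\gamma_E=0.57721\ldots$, we find
$$
d_1=-\tfrac12+\ln0.49+\gamma_E>-0.637,\qquad d_2=-\tfrac16+2(\ln2-1+\gamma_E)>0.37.
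$$
For $k\ge3$, the inequality $\ln(1-x)\ge-x-\frac{x^2}{2(1-x)}$ gives $k\ln(1-\frac1{3k})\ge-\frac13-\frac1{16k}$. Hence, by (11),
$$
d_k=-\frac16+k\ln\Big(1-\frac1{3k}\Big)+k\big(\ln k-\psi(k)\big)\ge\frac1{48k}-\frac1{120k^3}\ge\frac1{60k}.
$$

The term $\lambda E_1(\lambda)$ compensates for the negative value $d_1$. By Jensen's inequality, followed by the tangent bound at $\lambda=3/2$,
$$
e^\lambda E_1(\lambda)=\int_0^\infty\frac{e^{-s}}{\lambda+s}\,\mathrm ds\ge\frac1{1+\lambda}\ge0.64-0.16\lambda.
$$
Thus $\lambda E_1(\lambda)\ge0.64P_\lambda(1)-0.32P_\lambda(2)$. After adding $0.64$ to $d_1$ and subtracting $0.32$ from $d_2$, the coefficient of every $P_\lambda(k)$ is at least $1/(200(k+1))$. By Jensen's inequality again,
$$
\tfrac12-\mu_a(\lambda)\ge\mathbb E\frac1{200(N+1)}\ge\frac1{200(1+\lambda)}.
$$

*The variance.* Let $Y=D(\lambda,a(N))$. By Lemma 3, each moment of $Y$ is bounded uniformly in $\lambda$, so we may assume $\lambda\ge1$. Then each moment of $G=(N-\lambda)/\sqrt\lambda$ is also bounded, and $\operatorname{Var}(G^2/2)=\frac12+\frac1{4\lambda}$.

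For $y\ge\lambda/2$, the third derivative of $y\mapsto D(\lambda,y)$ is at most $16/\lambda^2$ in absolute value. Since $0\le a(N)-N\le1$, Taylor expansion at $y=\lambda$ gives
$$
|Y-G^2/2|\le C(1+|G|)^3/\sqrt\lambda\qquad\text{on }\{N\ge\lambda/2\}.
$$
The complementary event has probability at most $e^{-\lambda/8}$. By Cauchy–Schwarz, it contributes at most $Ce^{-\lambda/16}$ to $\mathbb E(Y-G^2/2)^2$. Thus $\mathbb E(Y-G^2/2)^2\le C/\lambda$, and the triangle inequality for standard deviations gives the claim. ∎

**Proof of Lemma 4.** Let $z_i(k)=|\sqrt k-\sqrt{\lambda_i}|$ and $W_i(k)=Y_i(k)\mathbf 1\{z_i(k)^2\le B\}$.

The moment generating function of $n_i$ is bounded by that of $P_{\lambda_i}$. So the Chernoff bound $e^{-D(x,\lambda_i)}$ applies to each tail of $n_i$ at threshold $x$. By Lemma 13, $\mathbb P(z_i(n_i)^2>B)\le2e^{-B}$. Hence $W_i(n_i)=Y_i(n_i)$ for all $i$, except with probability at most $\delta/2$.

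Fix $i$ and $k$, and write $z=z_i(k)$ and $g=\ln(1+z^2/\gamma)+A$. If $z^2\le B$, then $u\ge g+1$, so
$$
\frac{W_i(k)}u\le\frac{z^2g}{g+1}+1\le z^2-\frac{z^2}{\ln(1+z^2)+A+1}+1\le z^2-z+C_A.
$$
The final bound also holds when $z^2>B$, since then $W_i(k)=0$. By Lemma 14,
$$
P_{\lambda_i}(k)\,e^{W_i(k)/u}\le C_Ah_{\lambda_i}(k). \tag{12}
$$
In particular, $W_i^3e^{W_i/u}$ has mean at most $C_A$ under $P_{\lambda_i}$.

Let $M_i$ be the mean of $e^{W_i/u}$ under $P_{\lambda_i}$. From $0\le W_i\le Y_i$ and $e^x\le1+x+x^2/2+x^3e^x/6$ for $x\geq 0$, we obtain
$$
M_i\le1+\frac{\mu_i}u+\frac{v_i+\mu_i^2}{2u^2}+\frac{C_A}{u^3}.
$$
Here $\mu_i,v_i\le C_A$ and $u\ge1$. Therefore $\ln(1+x)\le x-x^2/2+x^3/3$ gives
$$
\ln M_i\le\frac{\mu_i}u+\frac{v_i}{2u^2}+\frac{C_A}{u^3}.
$$
By (12), Lemma 15 applies to $f_i=e^{W_i/u}$. Markov's inequality then shows that, with probability at least $1-\delta/2$,
$$
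\sum_iW_i(n_i)\le u\sum_i\ln M_i+u(L+C_A).
$$
A union bound completes the proof. ∎

## Appendix C. Additional Proofs for Section 3

**Proof of Corollary 6.** By (6), $K/2+\Delta\le K+L\ell$. If $n\ge K^{3/2}+L\ln K$, then $\ell\le\min\{\sqrt K,2\ln K\}$ implies
$$
\frac{(K+L)(K+L\ell)}n=\frac{K^2+KL(\ell+1)+L^2\ell}n\le\sqrt K+4L.
$$
So Theorems 1 and 5 give (3).

Now let $K\ge16$. By (6), $L\ell\le\Delta\le L\ln K+K/(4\ln K)$. If $L\ge K/\ln^2K$, then $\ell\ge\ln K-2\ln\ln K$. Otherwise $L\ln K\le K/\ln K$. In either case,
$$
|\Delta-L\ln K|+\sqrt K+L\le C\,\frac{\ln\ln K}{\ln K}\Big(\frac K2+L\ln K\Big),
$$
and the second claim follows from the same two theorems.

For the last claim, apply the second at sample sizes $(1\pm\eta)(K/2+L\ln K)/\varepsilon$, rounded to integers, for small fixed $\eta>0$. At these sizes $(K+L)/n=O(\varepsilon)$. It remains to use that $r^*_{n,K}(\delta)$ is nonincreasing in $n$. ∎

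**Proof of Lemma 9.** We may assume that $q$ has full support, since otherwise the divergence is almost surely infinite.

*Part 1.* Write $p(i)=G_i/S$, where the $G_i$ are independent Gamma variables with shape $\alpha_i$ and rate $1$, and $S=\sum_iG_i$. Put
$$
w_i=\ln\frac{\alpha_i}{\alpha_0q(i)},\qquad U_i=G_iw_i-\alpha_i(1-e^{-w_i}).
$$
By (7),
$$
S\,\mathrm{KL}(p\|q)=\sum_iD(G_i,\alpha_i)+\sum_iU_i-D(S,\alpha_0).
$$
We bound the terms on four events, each of probability at least $1-\eta/4$.

- By (11), $\mathbb ED(G_i,\alpha_i)=\alpha_i(\psi(\alpha_i+1)-\ln\alpha_i)\ge\frac12-\frac1{12\alpha_i}$. From $D(x,y)\le(x-y)^2/y$ we get $\mathbb ED(G_i,\alpha_i)^2\le3+6/\alpha_i\le9$. Chebyshev's inequality gives $\sum_iD(G_i,\alpha_i)\ge K/2-H/12-C_\eta\sqrt K$.

- If $w_i\ge0$, then $\mathbb Ee^{-U_i}=(1+w_i)^{-\alpha_i}e^{\alpha_i(1-e^{-w_i})}\le1$, because $\ln(1+w)\ge1-e^{-w}$ for $w\ge0$. Independence and Markov's inequality give $\sum_{i:w_i\ge0}U_i\ge-\ln(4/\eta)$.

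- If $w_i<0$, then $\mathbb EU_i=\alpha_i(w_i-1+e^{-w_i})\ge\alpha_iw_i^2/2=\frac12\operatorname{Var}U_i$. The sum of these terms thus has a mean $m\ge0$ and variance at most $2m$. It falls below $-s$ with probability at most $2m/(m+s)^2\le1/(2s)$. Take $s=2/\eta$.

- By Chebyshev's inequality, $|S-\alpha_0|\le C_\eta\sqrt{\alpha_0}$. This implies $D(S,\alpha_0)\le C_\eta$. As $\alpha_0\ge K$, it also implies $S\le\alpha_0(1+C_\eta/\sqrt K)$.

On the intersection of these events,
$$
\alpha_0\mathrm{KL}(p\|q)\ge\frac{K/2-C_\eta(\sqrt K+H)}{1+C_\eta/\sqrt K},
$$
which proves part 1 after enlarging the constant.

*Part 2.* We use an exponential change of measure, as in the standard proof of Cramér's lower bound. For $\rho\in[1/3,1]$, let $Q_\rho$ be the law under which the $G_i$ are independent Gamma variables with shape $\rho\alpha_i$ and rate $\rho$. Its density is $\exp(\rho T(g)-J(\rho))/\prod_ig_i$, where
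$$
T(g)=\sum_i(\alpha_i\ln g_i-g_i),\qquad J(\rho)=\sum_i\big(\ln\Gamma(\rho\alpha_i)-\rho\alpha_i\ln\rho\big).
$$
By (11),
$$
J''(\rho)=\sum_i\Big(\alpha_i^2\psi'(\rho\alpha_i)-\frac{\alpha_i}\rho\Big)\le\frac K{2\rho^2}+\frac H{6\rho^3}\le\frac{K+H}{2\rho^2}.
$$

Choose $x=(\sqrt t-\eta^{-1/2})_+$, $y=2x/\sqrt{K+H}\le2$ and $\rho=1/(1+y)$. Under $Q_\rho$, the variable $Z=\ln(\mathrm dQ_\rho/\mathrm dQ_1)$ satisfies
$$
\mathbb EZ=J(1)-J(\rho)-(1-\rho)J'(\rho)\le x^2,\qquad\operatorname{Var}Z=(1-\rho)^2J''(\rho)\le2x^2.
$$
Therefore $Z\le x^2+x\sqrt{2/\eta}\le t$ with $Q_\rho$-probability at least $1-\eta$.

Under $Q_\rho$, the vector $p=G/S$ is Dirichlet with parameters $\rho\alpha_i\ge1$. By part 1, the event
$$
\mathcal E=\Big\{\alpha_0\mathrm{KL}(p\|q)\ge(1+y)\frac K2-C_\eta(\sqrt K+H)\Big\}
$$
has $Q_\rho(\mathcal E)\ge1-\eta$. Hence
$$
Q_1(\mathcal E)\ge e^{-t}Q_\rho(\mathcal E\cap\{Z\le t\})\ge(1-2\eta)e^{-t}.
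$$
Finally, since $x\le\sqrt K$,
$$
\frac{yK}2=\frac{xK}{\sqrt{K+H}}\ge x\sqrt K\Big(1-\frac H{2K}\Big)\ge\sqrt{Kt}-\sqrt{K/\eta}-\frac H2.\qquad∎
$$

## Appendix D. Additional Proofs for Section 4

**Proof of Lemma 11, part 1.** For $c=\infty$, use Theorem 8 with $t=0$.

*The case $c=0$.* Fix an integer $M\ge2$. For large $K$, let $p^*$ be uniform on a uniformly random subset of $[K]$ of size $Mn$. Let $T$ be the unobserved part of this subset, so that $p^*(T)\ge1-1/M$.

Given the sample, each unobserved outcome belongs to $T$ with probability at most $Mn/K$. Hence $\mathbb E\hat p(T)\le Mn/K$ for every estimator, and $\hat p(T)\le M^2n/K$ with probability at least $1-1/M$. On that event, the data processing inequality gives
$$
\mathrm{KL}(p^*\|\hat p)\ge p^*(T)\ln\frac1{\hat p(T)}-\ln2\ge\Big(1-\frac1M\Big)\ln\frac K{M^2n}-\ln2.
$$
Since $M$ can be arbitrarily large, the claim follows.

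*The case $0<c<\infty$.* We first choose a prior. We use the minimax theorem of Fan (1953) in the following form. Let $X$ be compact and convex, let $Y$ be convex, and let $f:X\times Y\to\mathbb R$ be continuous and concave in its first argument and convex in its second. Then $\max_X\inf_Yf=\inf_Y\max_Xf$.

The set $\Pi_c$ is convex and weakly compact, and the regular rules form a convex set. For regular $a$, the function $\mu_a$ is continuous, and it is bounded by Lemma 3. Also, $\mu_a(\lambda)$ is convex in $a$. So there is a $\pi\in\Pi_c$ with
$$
\inf_{a\text{ regular}}\int\mu_a\,\mathrm d\pi=\phi(c).
$$
As $\phi(c)>0$, this $\pi$ is not the point mass at zero.

Let $\lambda\sim\pi$ and $N\mid\lambda\sim P_\lambda$. For $\theta>0$, define
$$
\phi_\theta=\sum_{k\ge0}\ \min_{b\in[0,\infty]}\mathbb E\Big[\frac{1-e^{-\theta D(\lambda,b)}}\theta\,\mathbf 1\{N=k\}\Big],
$$
where $D(\lambda,\infty)=\infty$. We claim that
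$$
\lim_{\theta\downarrow0}\phi_\theta\ge\phi(c). \tag{13}
$$
Each expectation is continuous on the compact interval $[0,\infty]$ and increases as $\theta\downarrow0$. Its minimum therefore increases to the minimum of the limit $\mathbb E[D(\lambda,b)\mathbf 1\{N=k\}]$. This limit is infinite at both endpoints, so it has a minimizer $b_k\in(0,\infty)$. By monotone convergence, $\phi_\theta\uparrow\mathbb ED(\lambda,b_N)$.

The rule equal to $b_k$ for $k\le j$ and to $k+1$ for $k>j$ is regular. Thus
$$
\phi(c)\le\mathbb ED(\lambda,b_N)+\mathbb E\big[D(\lambda,N+1)\mathbf 1\{N>j\}\big].
$$
The last term vanishes as $j\to\infty$, because $D(\lambda,N+1)$ is integrable by Lemma 3. This proves (13).

Now fix $\eta,\theta>0$ and put $s=(1+\eta)n$. Draw $\nu_1,\dots,\nu_{K-1}$ independently from $\pi$. Set $\nu_K=s-(K-1)\mathbb E\lambda$, which is positive for large $K$. Let $S=\sum_i\nu_i$ and $p^*=\nu/S$. By the law of large numbers, $S/s\to1$ in probability.

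From an infinite i.i.d. sequence with law $p^*$, reveal an initial segment whose length is Poisson with mean $S$. Given $\nu$, its counts $N_i$ are independent with laws $P_{\nu_i}$. For an estimator $\hat p$, let $q=\hat p(X_1,\dots,X_n)$ if at least $n$ observations are revealed, and let $q$ be uniform otherwise. Then $q=\hat p$ with probability tending to one.

Given the revealed data, $q$ is fixed and $\nu_1,\dots,\nu_{K-1}$ are independent. Each $\nu_i$ then has the law of $\lambda$ given $N=N_i$. Marginally, $N_1,\dots,N_{K-1}$ are independent copies of $N$. It follows that
$$
\mathbb E\exp\Big(-\theta\sum_{i<K}D(\nu_i,sq(i))\Big)\le(1-\theta\phi_\theta)^{K-1}\le e^{-\theta\phi_\theta(K-1)}.
$$
So the sum is at least $(K-1)(\phi_\theta-\eta)$, except with probability at most $e^{-\theta\eta(K-1)}$. By (7),
$$
S\,\mathrm{KL}(p^*\|q)\ge\sum_{i<K}D(\nu_i,sq(i))-D(S,s).
$$
In probability, $D(S,s)/K\to0$ and $S/K\to(1+\eta)c$. Therefore
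$$
\mathrm{KL}(p^*\|\hat p)\ge\frac{\phi_\theta-2\eta}{(1+\eta)c}
$$
with probability tending to one under the prior, uniformly over estimators. Let $\eta,\theta\downarrow0$ and use (13). ∎

**Proof of Lemma 11, part 2.** For a regular rule $a$, apply Lemma 4 with $\gamma=1$ and $u=\ln(1+B)+A+1+\sqrt{K/L}$. By (9), $u\le\ln L+C_a+C\sqrt{K/L}$. Hence, with probability at least $1-\delta$,
$$
\sum_iD(\lambda_i,a(n_i))\le\sum_i\mu_a(\lambda_i)+L\ln L+C_a\big(\sqrt{KL}+L\big). \tag{14}
$$

*The case $c>0$.* We first find a fixed rule with $\sum_i\mu_a(\lambda_i)\le(1+\eta/2)n\bar R$ for all large $K$ and all $p^*$. If $c=\infty$, the rule $a^\circ$ works by Lemma 2.

If $c<\infty$, choose $a$ with $\sup_{\pi\in\Pi_c}\int\mu_a\,\mathrm d\pi\le(1+\eta/4)\phi(c)$. The empirical measure of $\lambda_1,\dots,\lambda_K$ has mean $n/K\to c$. Mixing it with a mass $o(1)$ at zero puts it in $\Pi_c$. As $\mu_a\ge0$, this gives the required bound.

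In both cases, $n\bar R/K$ has a positive limit. By AM-GM, $C_a\sqrt{KL}\le(\eta/2)n\bar R+C_{\eta,c}L$. The claim now follows from (8) and (14).

*The case $c=0$.* For $n\le K$, the estimator of Lemma 12 satisfies $\tilde p(i)\ge(n_i+1)/(2K)$. Therefore
$$
\mathrm{KL}(p^*\|\tilde p)\le\ln\frac{2K}n+\frac1n\sum_{i:\lambda_i>1}\lambda_i\ln\frac{\lambda_i}{n_i+1}\le\ln\frac{2K}n+1+\frac1n\sum_{i:\lambda_i>1}D(\lambda_i,n_i+1).
$$
At most $n$ outcomes have $\lambda_i>1$. Merge all the others into one, and add outcomes of probability zero to reach an alphabet of size $n+1$. On this alphabet, (14) with $a(k)=k+1$ bounds the last sum by $Cn+L\ln L+CL$. Since $\bar R=\ln(K/n)\to\infty$, the claim follows. ∎

**Proof of Lemma 12.** Let $U=\{i:\lambda_i>M(n_i+1)\}$. We always have $p^*(i)/\tilde p(i)\le2K$. Since $\tilde p(i)\ge(n_i+1)/(2\max\{n,K\})$, we also have $p^*(i)/\tilde p(i)\le2MK/d$ for $i\notin U$. Thus
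$$
\mathrm{KL}(p^*\|\tilde p)\le\ln\frac{2MK}d+p^*(U)\ln d.
$$
It remains to show that $\mathbb P(p^*(U)>x)\le\delta$ for $x=\omega+(1+\ln(2M))/M$. We may assume $x<1$.

The set $U$ is contained in $\{i:\lambda_i>M\}$, which has at most $2^{n/M}$ subsets. Moreover, at most $n/M$ observations fall in $U$. For a fixed set $V$ with $p^*(V)>x$, let $n_V$ be the number of observations in $V$. Markov's inequality gives
$$
\mathbb P(n_V\le n/M)\le M^{n/M}\,\mathbb EM^{-n_V}\le M^{n/M}(1-x+1/M)^n.
$$
Finally,
$$
1-x+\frac1M=1-\omega-\frac{\ln(2M)}M\le(1-\omega)(2M)^{-1/M}.
$$
A union bound over $V$ yields $\mathbb P(p^*(U)>x)\le(1-\omega)^n=\delta$. ∎
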